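# Behavior Discrimination with Algebraic Boundaries and Gaussian Parameters: A Dimension-Free Count of Regions and a Polynomial-Time Sampling Scheme

Claude

*Autonomous unpublished manuscript*

Suppose that the behavior of a model with $n$ independent Gaussian parameters can change only across the zero set of an unknown polynomial of degree $D$. This set may cut out exponentially many regions, each with its own behavior. We prove that $(2D/\epsilon)^{O(D^2\log 2D)}$ regions carry all but $\epsilon$ of the probability, whatever the value of $n$. A power of $1/\epsilon$ is necessary once $D$ exceeds an absolute constant. We then give a sequential scheme that learns the behavior to error $\epsilon$ from noise-free evaluations at chosen points. If the polynomial is a product of factors of degree at most $d$, the scheme takes $n^{O(d)}(2/\epsilon)^{\mathrm{poly}(D)}$ real arithmetic operations. In particular, in this setting every function of a fixed number of polynomial inequalities of fixed degree is learnable in time polynomial in $n$ and $1/\epsilon$, and the exponent of $n$ does not depend on the number of inequalities.

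KEY WORDS: *behavior discrimination, sequential sampling, membership queries, semialgebraic sets, high-dimensional methods*

## 1. INTRODUCTION

Behavior discrimination asks which parameter values lead a model to which qualitative outcome. Building on Sargsyan et al. [2], Dinh, Rundell and Buzzard [1] represent the boundary between outcomes as the zero set of a polynomial. They argue that this accommodates boundaries with several components, at a cost that is fairly insensitive to the number of parameters. Their theorems assume that the response is the sign of a single polynomial. For sequential sampling they prove consistency over a finite set of coefficients, without a rate.

Having an algebraic boundary is a much weaker property than being the sign of a polynomial. A specification usually combines several conditions, and even the exact boundary polynomial need not determine the outcome. For instance, in $\{\omega_1^2-\omega_2^2>1,\ \omega_1>0\}$ the second inequality contributes no boundary at all. It only selects one of two regions. A hypersurface of fixed degree can have exponentially many complementary regions, so it is unclear whether an algebraic boundary alone removes the curse of dimensionality.

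We show that it does when the parameters are Gaussian. The number of regions that matter at accuracy $\epsilon$ is polynomial in $1/\epsilon$ and independent of the dimension. Moreover, paths inside these regions can be found efficiently. With noise-free evaluations at chosen points, this yields a polynomial-time scheme for every fixed degree. The scheme classifies a new point by joining it to an evaluated point along a path that avoids the estimated boundary.

Section 2 describes the scheme, states the results and compares them with earlier work. Section 3 proves the upper bounds. Section 4 gives lower bounds, and Section 5 discusses limitations.

## 2. METHODOLOGY

### 2.1 Description of the Algorithm

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, and let $\|\cdot\|$ be the norm of $L^2(\gamma)$. A *unit* polynomial has norm 1. The response $G$ maps $\mathbb R^n$ to an arbitrary set of behaviors. An *evaluation* returns $G(\omega)$ at a chosen point $\omega$. The *regions* of a nonzero polynomial $F$ are the connected components of $\{F\neq0\}$.

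**Assumption A.** *There is an unknown nonzero polynomial $F=\prod_i p_i$, with $\deg p_i\le d$ and $\deg F\le D$, such that $G$ is constant on each region of $F$. The integers $1\le d\le D$ are known.*

Taking $d=D$ imposes no factorization. We put $N=\binom{n+d}{d}$ and take $0<\epsilon<1/2$. The letter $C$ denotes absolute constants, and $\mathrm{poly}(D)$ denotes quantities bounded by $(2D)^C$. Arithmetic, comparisons, elementary functions and random draws of real numbers have unit cost.

The scheme uses a randomized procedure $\mathrm{Link}_H(x,y)$, constructed in Section 3.3. Given a polynomial $H$, it either fails or returns a path from $x$ to $y$ inside $\{H\ge1\}$. It never evaluates $G$.

There are at most $D+1$ rounds. At the start of round $j$ we have unit polynomials $h_1,\dots,h_{j-1}$ of degree at most $d$. Set $Q=h_1\cdots h_{j-1}$ and $H=Q^2/\tau^2$, where $\tau$ is a small threshold.

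1. **Anchors.** Draw Gaussian points $y_1,\dots,y_J$ and evaluate them. For each one, fix independent random choices for Link. Define $\hat G(x)=G(y_i)$ for the first $i$ such that $\mathrm{Link}_H(x,y_i)$ succeeds. If none succeeds, use $G(y_1)$.
2. **Test.** Draw and evaluate $J'$ further Gaussian points. A *conflict* is a test point $x$ that is linked to an anchor but has $\hat G(x)\ne G(x)$. If there is no conflict, return $\hat G$.
3. **Fit.** Otherwise, the path of a conflict crosses the boundary. Locate a small piece of the boundary there, and fit a unit polynomial $h_j$ to it.

Section 3.4 specifies the parameters and the fitting step.

### 2.2 Main Results

**Theorem 2.1.** *For every $n$ and every nonzero polynomial $F$ of degree at most $D$ on $\mathbb R^n$, some family of at most*
$$(2D/\epsilon)^{CD^2\log(2D)}$$
*regions of $F$ has total Gaussian measure at least $1-\epsilon$.*

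A constructive version of this fact leads to the sampling result.

**Theorem 2.2.** *Under Assumption A, with probability at least $9/10$ the scheme returns a classifier $\hat G$ with $\gamma(\hat G\neq G)\le\epsilon$. It uses at most*
$$2^{\mathrm{poly}(D)}\,N\log(2n/\epsilon)+(2/\epsilon)^{\mathrm{poly}(D)}$$
*evaluations and runs in time $N^C(2/\epsilon)^{\mathrm{poly}(D)}$. Each value $\hat G(x)$ can be computed in the same time without further evaluations.*

**Corollary 2.3.** *Under $\gamma$, an arbitrary function of the signs of $k$ polynomials of degree at most $d$ can be learned to error $\epsilon$ from noise-free chosen evaluations in time $(n+1)^{O(d)}(2/\epsilon)^{\mathrm{poly}(kd)}$.*

The corollary follows by taking $F$ to be the product of the nonzero polynomials and $D=kd$. The dependence on $\epsilon$ in Theorem 2.1 has the correct form.

**Theorem 2.4.** *There are absolute constants $D_0$ and $c>0$ with the following property. For every sufficiently small $\epsilon$, there is a polynomial of degree at most $D_0$ in $O(\log(1/\epsilon))$ variables for which at least $\epsilon^{-c}$ regions are needed to cover Gaussian measure $1-\epsilon$.*

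### 2.3 Comparison to Other Approaches

The Milnor–Thom bound [3] counts all regions and is exponential in $n$. Kane [4] bounds the Gaussian surface area of a polynomial threshold function by $O(D)$, and [5] applies this to sets with algebraic boundary. Combining such bounds with Gaussian isoperimetry gives a dimension-free count of $\exp(O(D^2/\epsilon^2))$. We know of no earlier count that is polynomial in $1/\epsilon$.

For learning from random examples, surface area bounds give time $n^{\mathrm{poly}(D/\epsilon)}$ [4, 6]. The closest algorithmic result is due to Diakonikolas, Kane, Ma, Ren and Tran [7]. They learn intersections of $k$ quadratic inequalities from Gaussian examples in time $n^{O(k)}2^{O_k(\log^3(1/\epsilon))}$, and show that statistical query algorithms need $n^{\Omega(k)}$. Corollary 2.3 uses chosen evaluations, a stronger form of access that a simulator provides. In return, it covers all degrees and all combining rules, is polynomial in $1/\epsilon$, and removes $k$ from the exponent of $n$. Earlier query algorithms treat intersections of halfspaces [8, 9] and functions of a few linear projections [10]. Assumption A requires no such low-dimensional structure.

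Several ingredients have earlier sources.

- Locating and fitting one boundary piece at a time follows [8, 9]. Following one factor across a family of lines is familiar from black-box factorization [11].
- Resultants are combined with anti-concentration in [7], and the rotation argument in Lemma 3.5 is Kane's [4].
- Hong [12] uses gradient ascent to decide connectivity. The box count in Lemma 3.2 follows Vitushkin's method [13].
- Lemma 3.4 is the Frankl–Wilson argument [14]. Theorem 2.4 uses the known energy barriers of expander codes [15].

## 3. CONVERGENCE RESULTS

### 3.1 Standard Facts

**(F1)** A subset of $\mathbb R^a$ defined by polynomial equations of degree at most $e$ has at most $e(2e-1)^{a-1}$ connected components [3].

**(F2)** If $f\neq0$ has degree at most $e$, then $\gamma(|f|\le\beta\|f\|)\le Ce\beta^{1/e}$ [16].

**(F3)** If $x,y$ are $\rho$-correlated standard Gaussian vectors, then $\Pr(x,y\in A)\le\gamma(A)^{2/(1+|\rho|)}$. If $\deg f\le e$ and $a\ge2$, then $\|f\|_{L^a(\gamma)}\le(a-1)^{e/2}\|f\|$. Both statements follow from hypercontractivity [17].

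**(F4)** Let $\mu$ be the uniform measure on $\mathbb Z_L^m$, and let $0<\chi<1$ and $0\le\rho\le\frac{1-\chi}{1+\chi}L^{-\chi}$. Then every set $A$ satisfies
$$\sum_\xi\rho^{|\mathrm{supp}\,\xi|}\,|\widehat{1_A}(\xi)|^2\le\mu(A)^{1+\chi}.$$
This is hypercontractivity on product spaces, with exponent $2/(1-\chi)$ [17, Chapter 10].

**(F5)** If $\deg f\le e$ and $\zeta\in\mathbb C^n$, then $|f(\zeta)|\le(n+1)^{e/2}(1+|\zeta|)^e\|f\|$. Indeed, the three-term recurrence bounds the normalized Hermite polynomial of degree $i$ by $(1+|u|)^i$. Now expand $f$ and apply Cauchy–Schwarz.

### 3.2 Proof of Theorem 2.1

A random low-dimensional sphere meets few regions, so two well-separated points on it often lie in the same region. Hypercontractivity shows that very small regions cannot account for this.

Let $A$ be a union of regions, each of measure at most $v$, and suppose that $\gamma(A)\ge\epsilon$. Put $m=\lceil2\log_2(6D/\epsilon)\rceil$. Let $Z$ be a standard Gaussian $n\times m$ matrix, and let $u,u'$ be independent and uniform on $S^{m-1}$. Let $E$ be the event that $Zu$ and $Zu'$ lie in the same region contained in $A$.

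For fixed $Z$, the set $\{u\in S^{m-1}:F(Zu)\ne0\}$ is homeomorphic to $\{(u,s):|u|^2=1,\ sF(Zu)=1\}$. By (F1), it has at most $(3D)^{m+1}$ components. Each component maps into one region, and the preimage of $A$ has expected measure $\gamma(A)$. Cauchy–Schwarz gives
$$\Pr(E)\ge\epsilon^2(3D)^{-(m+1)}.\tag{1}$$

Given $u,u'$, the vectors $Zu,Zu'$ are standard Gaussian with correlation $\rho=\langle u,u'\rangle$. Define $\rho_0>0$ by $1-\rho_0^2=(6D)^{-2}$. The variable $\rho^2$ has law $\mathrm{Beta}(\frac12,\frac{m-1}2)$, which is stochastically dominated by $\mathrm{Beta}(1,\frac{m-1}2)$. Hence
$$\Pr(|\rho|>\rho_0)\le(6D)^{-(m-1)}\le\tfrac12\epsilon^2(3D)^{-(m+1)}.$$

If $|\rho|\le\rho_0$, then $2/(1+|\rho|)\ge1+1/(144D^2)$. Summing (F3) over the regions in $A$ bounds the conditional probability of $E$ by $v^{1/(144D^2)}$. Comparison with (1) yields
$$v\ge v_0:=\left(\tfrac12\epsilon^2(3D)^{-(m+1)}\right)^{144D^2}.$$

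Thus the regions of measure less than $v_0$ have total measure less than $\epsilon$. There are at most $1/v_0$ other regions, and $\gamma(F=0)=0$. ∎

### 3.3 Linking Two Points

The preceding proof joins correlated points and does not construct a path. For classification, we need explicit paths between independent points.

**Proposition 3.1.** *Let $H$ have degree at most $\Delta$ and $\|H\|\le S$, where $\Delta\ge2$ and $S\ge1$. For each $\epsilon$ there is a procedure $\mathrm{Link}_H$ that takes $S^C(2/\epsilon)^{\mathrm{poly}(\Delta)}$ steps, each a vector operation or a computation of $H$ or $\nabla H$, with the following property. If $A\subset\{H\ge2\}$ has $\gamma(A)\ge\epsilon$, and $x,y$ are independent with law $\gamma$, then*
$$\Pr\big(x\in A\text{ and }\mathrm{Link}_H(x,y)\text{ succeeds}\big)\ge(\epsilon/2)^{\mathrm{poly}(\Delta)}.$$

#### 3.3.1 Preliminary lemmas

Write $\mathbb T=\mathbb R/2\pi\mathbb Z$. In the first lemma, it is essential that the number of groups does not depend on $B$.

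**Lemma 3.2.** *Let $f$ be a trigonometric polynomial of total degree at most $\Delta$ on $\mathbb T^k$, with $|f|\le B$, where $\Delta,B\ge2$. Let $X\subset\{f\ge2\}$ be finite. In $(1+|X|)(k\Delta B)^C$ steps, a randomized procedure partitions $X$ into groups and joins the points of each group by polygonal paths in $\{f\ge1\}$. The expected number of groups is at most $(12\Delta)^{4k}$.*

*Proof.* Put $\lambda=1/(8k)$ and $M=\lceil4\pi k\Delta B\rceil$. Divide $\mathbb T^k$ into $M^k$ cubes by a uniformly shifted grid. Independently, draw $c$ uniformly from $[-\lambda,\lambda]^{2k}$ and set
$$\psi_c(s)=f(s)+\sum_{l=1}^k(c_l\cos s_l+c_{k+l}\sin s_l).$$
Then $|\psi_c-f|\le1/4$. Bernstein's inequality bounds the operator norm of the Hessian of $\psi_c$ by $B_2=2k\Delta^2B$.

From each point of $X$, iterate $s\mapsto s+\nabla\psi_c(s)/B_2$ until $|\nabla\psi_c|\le\lambda/M$. The function $\psi_c$ is nondecreasing along each step and gains at least $(\lambda/M)^2/(2B_2)$. This bounds the running time and shows that $f\ge3/2$ along the ascent.

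Group the points by the cube in which they stop. Within a cube, $f$ varies by at most $2\pi k\Delta B/M\le1/2$, so straight segments join the stopping points inside $\{f\ge1\}$.

To count the groups, consider
$$\Gamma=\{(s,c)\in\mathbb T^k\times\mathbb R^{2k}:\nabla\psi_c(s)=0\},$$
a smooth manifold of dimension $2k$. Cover $[-\lambda-\lambda/M,\lambda+\lambda/M]^{2k}$ by a shifted grid of spacing $\lambda/M$, with at most $3M$ grid values on each axis. The two grids define closed boxes in the product space. A *flat* is obtained by fixing some coordinates at grid values. For almost all shifts, $\Gamma$ misses every flat with more than $2k$ fixed coordinates, since its projections to $2k+1$ coordinates are null sets.

If a box meets $\Gamma$, choose a face of least dimension that meets $\Gamma$, possibly the box itself. Then $\Gamma$ misses the relative boundary of this face. Its relative interior therefore contains a whole component of the intersection of $\Gamma$ with the corresponding flat.

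At most $2^{3k}(3M)^{2k}$ flats occur. Each intersection has at most $(2\Delta)^{4k}$ components, by (F1) in the variables $(\cos s,\sin s,c)$. Each component accounts for at most $2^{3k}$ boxes. So at most $64^k(3M)^{2k}(2\Delta)^{4k}$ boxes meet $\Gamma$.

Finally, suppose an ascent stops at $s$. Subtracting $\partial_l\psi_c(s)\,(-\sin s_l,\cos s_l)$ from each pair $(c_l,c_{k+l})$ gives a point $(s,c')\in\Gamma$ with $|c'-c|_\infty\le\lambda/M$. For a given box, $c$ is this close to its projection with probability at most $(3/(2M))^{2k}$. The expected number of groups is thus at most $64^k(9/2)^{2k}(2\Delta)^{4k}=(12\Delta)^{4k}$. ∎

Let $L$ be an odd prime. Identify $\mathbb Z_L$ with the multiples of $2\pi/L$ in $\mathbb T$, and put $\chi=L^{-3}$.

**Lemma 3.3.** *Let $\nu$ be a law on $\mathbb Z_L$ with no atom larger than $1/2$. Let $t$ be uniform on $\mathbb Z_L^m$, and let $t'-t$ have law $\nu^{\otimes m}$, independently of $t$. Then $\Pr(t,t'\in A)\le\mu(A)^{1+\chi}$ for every $A$.*

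*Proof.* Two independent draws from $\nu$ differ with probability at least $1/2$. Since $L$ is prime, every $\xi\ne0$ therefore satisfies
$$|\hat\nu(\xi)|^2\le\tfrac12\big(1+\cos(2\pi/L)\big)=\cos^2(\pi/L).$$
Also $\cos(\pi/L)\le e^{-4/L^2}\le\frac{1-\chi}{1+\chi}L^{-\chi}$. Expand the probability in characters and apply (F4). ∎

Now let $m=3q$, where $q$ is an odd prime, and put $\vartheta=\pi-\pi/L\in\mathbb Z_L$. Call $t,t'\in\mathbb Z_L^m$ *opposite* if $t'-t$ has $2q$ coordinates equal to $\pm\vartheta$ and $q$ coordinates equal to zero.

**Lemma 3.4.** *Every $A\subset\mathbb Z_L^m$ with $\mu(A)>2(27/32)^q$ contains an opposite pair.*

*Proof.* Some translate of $\vartheta\{0,1\}^m$ contains more than $2(27/4)^q$ points of $A$. More than $(27/4)^q$ of the corresponding binary words have the same weight parity, so their Hamming distances are even.

If no distance equals $2q$, then no nonzero distance is divisible by $q$. The functions $1-\mathrm{dist}(\cdot,w)^{q-1}$, one for each word $w$, then form the identity matrix on these words modulo $q$. They are therefore linearly independent over $\mathbb F_q$. But they are multilinear polynomials of degree less than $q$, and that space has dimension $\sum_{i<q}\binom{3q}{i}\le(27/4)^q$. This is a contradiction. ∎

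#### 3.3.2 Proof of Proposition 3.1

Put $K=(12\Delta)^4$, choose a prime $L\in[16K^2,32K^2]$, and set
$$k=\lceil\log_2(16L/\epsilon^2)\rceil,\qquad \eta=\epsilon^2K^{-k}/16.$$
Let $q$ be the least odd prime for which $v=2(27/32)^q$ satisfies $v^\chi\le\eta$. Then $m=3q\le\mathrm{poly}(\Delta)\log(2/\epsilon)$, so $L^m$, $L^k$ and $1/\eta$ are at most $(2/\epsilon)^{\mathrm{poly}(\Delta)}$.

*Step 1: A torus through $x$ and $y$.* Let $b^2=3/(2+2\cos(\pi/L))\le1$. For $t\in\mathbb T^m$, define the unit vector
$$u(t)=\Big(\sqrt{1-b^2},\ \tfrac b{\sqrt m}(\cos t_i)_{i\le m},\ \tfrac b{\sqrt m}(\sin t_i)_{i\le m}\Big)\in\mathbb R^{2m+1}.$$
Opposite points give orthogonal vectors, because their inner product is $1-b^2+b^2(1-2\cos(\pi/L))/3=0$.

Choose a uniformly random opposite pair $(t_x,t_y)$, with vectors $u_x,u_y$. Draw a standard Gaussian $n\times(2m+1)$ matrix $Z_0$, and put
$$Z=Z_0(I-u_xu_x^T-u_yu_y^T)+xu_x^T+yu_y^T,\qquad \omega(t)=Zu(t).$$
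Then $\omega(t_x)=x$ and $\omega(t_y)=y$. For independent Gaussian $x,y$, the matrix $Z$ is standard Gaussian and independent of $(t_x,t_y)$.

The procedure fails if the average of $H(\omega(t))^2$ over $\mathbb Z_L^m$ exceeds $4S^2/\epsilon$. Since $L>2\Delta$, this average equals the average over $\mathbb T^m$. There are at most $(2m+1)^\Delta$ frequencies, so otherwise
$$|H\circ\omega|\le B:=2S(2m+1)^{\Delta/2}/\sqrt\epsilon.$$

*Step 2: Merging.* Start with each point of $\mathbb Z_L^m$ in its own class. Repeat the following $\lceil L^m/\eta\rceil$ times.

Choose a uniform point $t^0\in\mathbb Z_L^m$ and a uniform map $\varphi:\{1,\dots,m\}\to\{1,\dots,k\}$. Define $t(s)_i=t^0_i+s_{\varphi(i)}$ for $s\in\mathbb T^k$. Apply Lemma 3.2 to $f(s)=H(\omega(t(s)))$ and $X=\mathbb Z_L^k\cap\{f\ge2\}$. Whenever $s,s'$ share a group, merge the classes of $t(s),t(s')$ and record the path.

At the end, if $t_x$ and $t_y$ share a class, return the image under $\omega$ of a recorded path between them. Otherwise fail. The bound on the number of steps is immediate.

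*Step 3: The probability of success.* Let $A_Z=\{t\in\mathbb Z_L^m:\omega(t)\in A\}$. We have $\mu(A_Z)\ge\epsilon/2$ with probability at least $\epsilon/2$, and Step 1 fails with probability at most $\epsilon/4$. So, with probability at least $\epsilon/4$, the matrix $Z$ passes Step 1 and has $\mu(A_Z)\ge\epsilon/2$. Fix such a $Z$.

Suppose that every current class $W$ satisfies $\mu(W\cap A_Z)\le v$. In the next repetition, take independent uniform $s,s'\in\mathbb Z_L^k$. By Lemma 3.2 and Cauchy–Schwarz, the probability that they share a group and both map into $A_Z$ is at least
$$\mu(A_Z)^2K^{-k}\ge4\eta.$$

The probability that some residue fills more than half the coordinates of $s'-s$ is at most $L2^kL^{-k/2}\le\eta$. For any other fixed $s,s'$, the pair $t(s),t(s')$ satisfies the hypothesis of Lemma 3.3, with $\nu$ the empirical law of the coordinates of $s'-s$. The probability that both points lie in $A_Z$ and in one current class is then at most
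$$\sum_W\mu(W\cap A_Z)^{1+\chi}\le v^\chi\le\eta.$$

Hence the repetition merges two different classes with probability at least $2\eta$. Fewer than $L^m$ merges are possible, so our supposition lasts for at most $L^m/(2\eta)$ repetitions in expectation. With probability at least $1/2$, some final class has $\mu(W\cap A_Z)>v$.

By Lemma 3.4, $W\cap A_Z$ then contains an opposite pair. The pair $(t_x,t_y)$ is independent of $Z$ and of Step 2, so it equals that pair with probability at least $L^{-2m}$. The total probability is at least $\epsilon L^{-2m}/8$. ∎

### 3.4 Sequential Sampling

#### 3.4.1 Parameters and the fitting step

Put $\epsilon_1=\epsilon/(300(D+1))$ and $\tau=\frac12(\epsilon_1/(CD^2))^{dD}$. In every round, $Q$ is a product of at most $D$ unit polynomials. By (F2), (F3) and Hölder's inequality,
$$\gamma(H<2)\le\epsilon_1,\qquad\|H\|\le S:=(4D)^{dD}/\tau^2.\tag{2}$$
Use Proposition 3.1 with $\Delta=2D^2$ and accuracy $\epsilon_1$, and call its probability bound $p_*$. Take
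$$J=\lceil p_*^{-1}\ln(1/\epsilon_1)\rceil,\qquad J'=\lceil(2/\epsilon)\ln(100(D+1))\rceil,\qquad T=\lceil C(N+D)\rceil.$$

Rescale $F$ and each nonconstant $p_i$ to be unit, which does not change their zeros. Fix a power of two $\Lambda=(2n/\epsilon)^{\mathrm{poly}(D)}$ that exceeds $2/\tau$ and a sufficiently large fixed power of $T$. Take it so large that the following hold outside an event of probability $1/100$.

- **(R1)** Every standard Gaussian vector drawn has norm at most $\Lambda$, and $|F|\ge1/\Lambda$ at all anchors and test points.
- **(R2)** Every path returned in a test has a $\Lambda$-Lipschitz parametrization on $[0,1]$. Its 1-neighborhood lies in a centered ball of radius at most $\Lambda$, on which every product of at most $D$ unit polynomials of degree at most $D$ is $\Lambda$-Lipschitz.

This is possible by Gaussian tails, (F2), and (F5) applied to polynomials and their derivatives. The numbers of anchors, test points and steps of Link do not depend on $\Lambda$, and the fitting steps involve at most $\Lambda^5$ Gaussian vectors.

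Let $\kappa=C_0D^3$, where $C_0$ is a large absolute integer, and define the scales
$$r_l=\Lambda^{-\kappa^l},\qquad 0\le l\le D(D+1).$$
Round $j$ uses the $D$ *levels* $(D+1-j)D\le l<(D+2-j)D$. Thus earlier rounds work at finer scales. For $z=(a,a')\in\mathbb R^{2n}$, write $z(t)=(1-t)a+ta'$.

Given the path of a conflict, the fitting step is as follows.

**(a)** Let $v_i$ be its point at parameter $i\Lambda^{-4}$, and put $\sigma=\Lambda^{-4}$. Replace $v_i$ by $v_i+\sigma g_i$, where the $g_i$ are independent standard Gaussian vectors, generated only when needed. By (R1) and (R2), the responses at the two ends are unchanged. Bisection on $i$ finds consecutive perturbed points with different responses. Write this pair as $z=\bar z+\sigma g$, where $\bar z=(v_i,v_{i+1})$.

**(b)** Bisection on $t\in[0,1]$ gives nested closed dyadic intervals $I_l$ of length $r_l$, such that $G$ differs at the ends of $z(I_l)$.

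**(c)** For each level $l$ of the round, put $r=r_l$, $\delta=r_{l+1}$ and $\theta=r^8$. Draw $T$ independent pairs
$$z'=\bar z+\sigma(g\cos\theta+g'\sin\theta),\qquad g'\sim N(0,I_{2n}).\tag{3}$$
A pair *fails* if $G$ agrees at the ends of $z'(I_l)$. Otherwise, bisect $I_l$ down to length $\delta$ and record the point $b(z')\in\mathbb R^n$ at one end.

**(d)** Find a unit polynomial $h$ of degree at most $d$ that minimizes $\sum h(b(z'))^2$ to within a factor of two. This is a singular vector computation in the Hermite basis. *Accept* the level if no pair fails and $|h(b(z'))|\le\Lambda^2\delta$ for all $T$ pairs. Let $h_j$ be the polynomial from the first accepted level.

If a step cannot be completed, or the rounds are exhausted, the scheme reports failure.

#### 3.4.2 Preliminary lemmas

Different factors of $F$ may have arbitrarily close zeros. The first lemma shows that, at some level, a single factor nevertheless explains all the recorded points.

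**Lemma 3.5.** *Outside a further event of probability $1/50$, every fitting step accepts a level, and its output has the following property.*

**(P$_j$)** *Let $r,\delta$ be the scales of the accepted level. There is a law $N(z_j,\rho^2I_{2n})$, with $|z_j|\le2\Lambda$ and $r^{13}\le\rho\le1$, such that with probability at least $3/4$ the line through a pair drawn from it contains a real zero $\zeta$ of $F$ satisfying*
$$|\zeta|\le\Lambda,\qquad|h_j(\zeta)|\le\Lambda^3\delta,\qquad|h_1(\zeta)\cdots h_{j-1}(\zeta)|\ge1/\Lambda.$$

*Proof.* For a dyadic interval $I$ of length $r$, let the *type* of $(z,I)$ consist of:

- the responses at the ends of $z(I)$;
- the set of factors $p_i$ that vanish somewhere on $z(I)$;
- whether all zeros of $F(z(t))$ in $I$ lie within $\delta$ of one another.

Fix $\bar z$ and $I$, and follow the type around the circle $\bar z+\sigma(g\cos\phi+g'\sin\phi)$. The first item can change only at the zeros of two almost surely nonzero trigonometric polynomials of degree at most $D$. The other items are given by at most $D+1$ formulas of bounded length, in at most four real variables, with polynomials of degree at most $2D$. Quantifier elimination in a bounded number of variables replaces them by $\mathrm{poly}(D)$ polynomials of degree $\mathrm{poly}(D)$ [18]. So the type changes at no more than $\mathrm{poly}(D)\le\Lambda$ angles.

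By rotation invariance of $(g,g')$, the types at angles $0$ and $\theta$ differ with probability at most $\Lambda\theta$. Sum over all $\Lambda^4$ consecutive pairs, all $1/r$ intervals and all $T$ samples. The result is at most $\Lambda^6r^7\le1/\Lambda$ per level. Thus, outside an event of probability $1/100$, every sample $z'$ has the same type as $z$ on $I_l$.

Almost surely, each $I_l$ contains between one and $D$ distinct zeros of $F(z(t))$. At one of the $D$ levels of the round, $I_l$ and $I_{l+1}$ must therefore contain the same zeros. These lie within $\delta$ of one another, and some factor $p_i$ vanishes at one of them.

At this level, equality of types shows that no pair fails and that every $b(z')$ lies within $2\delta$ of a zero of the same $p_i$. Hence $|p_i(b(z'))|\le2\Lambda\delta$. The fitted polynomial satisfies $|h(b(z'))|\le2\sqrt{2T}\,\Lambda\delta\le\Lambda^2\delta$, so the level is accepted.

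For (P$_j$), condition on $\bar z$ and $g$. As $h$ varies, the sets
$$\{z':z'\text{ fails, or }|h(b(z'))|>\Lambda^2\delta\}$$
form a class of VC dimension $O(N)$. For such a class, $C(N+\log(1/\beta))$ independent samples meet every member of probability greater than $1/8$, except with probability $\beta$ [19]. Outside an event of total probability $1/100$, the set belonging to each accepted $h$ therefore has probability at most $1/8$ under (3).

If $z'$ is outside this set and $|g'|\le\Lambda$, its segment lies within $\Lambda^{-2}$ of the path and contains a zero $\zeta$ of $F$ within $\delta$ of $b(z')$. By (R2), $|h(\zeta)|\le\Lambda^3\delta$ and $|Q(\zeta)|\ge\tau-1/\Lambda\ge1/\Lambda$. Finally, the law (3) has $\rho=\sigma\sin\theta\ge r^{13}$. ∎

The second lemma shows that each fit accounts for a new complex zero of $F$ on a typical line.

**Lemma 3.6.** *Properties (P$_1$), …, (P$_{D+1}$) cannot all hold.*

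*Proof.* Suppose they do, and let $e=\deg F$, so $1\le e\le D$. For almost every $z$, the polynomial $F(z(t))$ has degree $e$. Its complex roots give points $\zeta_1,\dots,\zeta_e\in\mathbb C^n$ on the line, listed with multiplicity. Introduce further variables $\xi=(\xi_0,\dots,\xi_n,\xi')$ and the affine form $\ell(\omega)=\xi_0+\sum_{i=1}^n\xi_i\omega_i$.

*Step 1: A resultant.* Fix $j$, with scales $r$ and $\delta=r^\kappa$, and recall that $\Lambda\le1/r$. Put
$$P=(h_j+\delta\xi'\ell^d)\,\ell^{d(j-1)},\qquad P^*=\ell^d\,h_1\cdots h_{j-1}.$$
Take the resultant in $t$ of $F(z(t))$ and $(P-wP^*)(z(t))$, with formal degrees $e$ and $dj$. If $c(z)$ is the leading coefficient of the former, this resultant is
$$\sum_{i=0}^eR_i(z,\xi)w^i=c(z)^{dj}\prod_{a=1}^e\big(P(\zeta_a)-wP^*(\zeta_a)\big).\tag{4}$$
The Sylvester determinant shows that each $R_i$ is a real polynomial of degree at most $8D^3$. Put $U=(\sum_iR_i^2)^{1/2}$.

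Let $\nu$ be the law under which $z$ is distributed as in (P$_j$) and $\xi$ is an independent standard Gaussian vector. With $\nu$-probability at least $1/2$, the zero $\zeta$ of (P$_j$) exists, $|\xi|\le\Lambda$, and $|\ell(\zeta)|\ge1/\Lambda$. Then (4) has the root $P(\zeta)/P^*(\zeta)$, whose modulus is at most $\delta r^{-CD^2}\le1/2$. Consequently $|R_0|\le2\delta r^{-CD^2}U$.

Also $U\le2\|U\|_{L^2(\nu)}$ with probability at least $3/4$. Applying (F2) to the Gaussian law $\nu$ gives
$$\|R_0\|_{L^2(\nu)}\le\delta r^{-CD^3}\|U\|_{L^2(\nu)}.$$

*Step 2: Transfer to a typical line.* For polynomials of degree at most $8D^3$, the $L^2(\nu)$ norm and the standard Gaussian norm agree within a factor $r^{-CD^3}$. To see this, apply (F5) in the standard coordinates of either measure and integrate against the other, using $|z_j|\le2\Lambda$ and $\rho\ge r^{13}$. The last inequality therefore holds for standard Gaussian $(z,\xi)$, with a larger $C$.

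Apply Markov's inequality to $R_0^2$ and (F2) to $U^2$. With probability at least $1-r$,
$$|R_0|\le\delta r^{-CD^3}U\le r^{5D^3}U.$$
This is trivial if $U\equiv0$. The constants $C$ do not depend on $C_0$, and the second inequality holds by the choice of $C_0$.

On this event, some index $a$ satisfies
$$|P(\zeta_a)|\le r^{4D^2}|P^*(\zeta_a)|.\tag{5}$$
Indeed, if $R_0=0$, then $P$ vanishes at some $\zeta_a$. Otherwise (4) gives
$$r^{-5D^3}\le U/|R_0|\le\prod_a\big(1+|P^*(\zeta_a)/P(\zeta_a)|\big),$$
and the product has at most $D$ factors.

*Step 3: The zeros are distinct.* Use one standard Gaussian $(z,\xi)$ for all $j$. Write $r^{(j)},\delta^{(j)}$ for the scales of round $j$, and put $\tilde h_i=h_i/\ell^d$. Except with probability $CD^2/\Lambda<1$, inequality (5) holds for every $j$ at some index $a_j$, and for all $a,j$,
$$|\ell(\zeta_a)|\ge\frac{1+|\zeta_a|}{\Lambda},\qquad|\xi'|\le\Lambda,\qquad|\tilde h_j(\zeta_a)+\delta^{(j)}\xi'|\ge\frac{\delta^{(j)}}{\Lambda}.$$
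These three bounds use only one-dimensional Gaussian estimates. The first, together with (F5), gives $|\tilde h_i(\zeta_a)|\le\Lambda^{2D}$.

Dividing (5) by $|\ell|^{dj}$, we obtain
$$|\tilde h_j(\zeta_{a_j})+\delta^{(j)}\xi'|\le(r^{(j)})^{4D^2}\prod_{i<j}|\tilde h_i(\zeta_{a_j})|.$$
The product has at most $D$ factors, so
$$|\tilde h_j(\zeta_{a_j})|<r^{(j)},\qquad|\tilde h_i(\zeta_{a_j})|\ge\delta^{(j)}\quad(i<j).$$
Earlier rounds use finer scales, so $\delta^{(j)}\ge r^{(i)}$ for $i<j$. Hence $a_i\ne a_j$. This gives $D+1$ distinct indices among $e\le D$, a contradiction. ∎

#### 3.4.3 Proof of Theorem 2.2

By Lemmas 3.5 and 3.6, outside an event of probability $3/100$ the scheme returns a classifier by round $D+1$.

Fix a round and condition on $H$. Let $p(x)$ be the probability that $x$ is linked to a fresh Gaussian anchor. The set $\{H\ge2,\ p(x)<p_*\}$ has measure less than $\epsilon_1$, since otherwise it would contradict Proposition 3.1. By (2), the set of points linked to no anchor has expected measure at most $2\epsilon_1+e^{-p_*J}\le3\epsilon_1$. Its measure exceeds $\epsilon/2$ with probability at most $1/(50(D+1))$.

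If the linked but misclassified points have measure greater than $\epsilon/2$, the test misses them with probability at most $1/(100(D+1))$. Summing over the rounds, the total failure probability is at most $6/100$.

Anchors and tests use $(2/\epsilon)^{\mathrm{poly}(D)}$ evaluations. The fitting steps perform $O(D^2T)$ bisections, each of length
$$O(\kappa^{D(D+1)}\log\Lambda)=2^{\mathrm{poly}(D)}\log(2n/\epsilon).$$
This gives the bound on evaluations. We keep $H$ in factored form, so computing $H$ or $\nabla H$ costs $N^C\mathrm{poly}(D)$. The bound $S$ in (2) does not depend on $n$. Proposition 3.1 now gives the time bounds for the scheme and for $\hat G$. ∎

## 4. ADDITIONAL PROPERTIES

### 4.1 Boundary with Many Components

The polynomial $\omega_1\cdots\omega_D$ has $2^D$ regions of equal measure, so exponential growth in $D$ is unavoidable in Theorem 2.1. We now treat the dependence on $\epsilon$.

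*Proof of Theorem 2.4.* Standard bounded-degree expanders [15] provide constants $w$ and $\alpha>0$ with the following property. For every large even $n$ there are $n/2$ subsets of $\{1,\dots,n\}$, called checks, each of size at most $w$, such that every set $V$ with $|V|\le\alpha n$ meets at least $|V|$ checks in exactly one element. Put
$$F(\omega)=\sum_i(\omega_i^2-1)^2+\sum_{\text{checks }a}\Big(1-\prod_{i\in a}\omega_i\Big)^2-\frac{\alpha n}3.$$
At least $2^{n/2}$ vectors $x\in\{\pm1\}^n$ have product 1 on every check. Fix one of these *codewords* $x$, and let $V(\omega)=\{i:x_i\omega_i<0\}$.

On $\{F<0\}$, fewer than $\alpha n/3$ coordinates vanish and fewer than $\alpha n/3$ checks have nonpositive product. A check that meets $V(\omega)$ exactly once has nonpositive product. So either $|V(\omega)|<\alpha n/3$ or $|V(\omega)|>\alpha n$.

Both alternatives are relatively open in $\{F<0\}$, because a small perturbation can only add vanishing coordinates to $V(\omega)$. The codeword $x$ satisfies the first alternative. Every other codeword satisfies the second, since it violates no check. Thus distinct codewords lie in distinct regions.

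For a small constant $\beta>0$, we have $F<0$ on $x+[-\beta,\beta]^n$. Each of these regions therefore has measure at least $e^{-Cn}$. Take the largest even $n$ with $e^{-Cn}>\epsilon$. None of these regions can be omitted, and their number is at least $2^{n/2}\ge\epsilon^{-c}$. ∎

### 4.2 Dependence on the Parameter Distribution

Theorem 2.1 fails for the uniform measure on a general convex body, if regions are counted inside the body. Let
$$\Omega=\{\omega:|\omega|^2-\omega_i^2\le1\text{ for all }i\},\qquad F=|\omega|^2-1.$$
The set $\Omega\cap\{F>0\}$ avoids the coordinate hyperplanes, so it consists of $2^n$ congruent separated parts.

The radius of $\Omega$ in a unit direction $u$ is $(1-\min_iu_i^2)^{-1/2}$, and $\min_iu_i^2\ge c/n^3$ for a constant fraction of directions. The parts therefore fill a fraction at least $c'/n^2$ of $\Omega$. At least $2^{n-1}$ regions are needed when $\epsilon=c'/(2n^2)$.

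## 5. CONCLUSIONS AND DISCUSSION

For Gaussian parameters, a bound on the degree of the boundary is enough for behavior discrimination in polynomial time from chosen evaluations. No separation, regularity or convexity of the regions is required, and behaviors may be assigned to regions arbitrarily. The cost of identifying which region has which behavior is independent of the dimension.

The results have limitations. The boundary must be exactly algebraic, and the scheme needs noise-free evaluations at very finely specified points. The exponents in $D$ are large, and we make no claim about practical performance. We have not proved the analogous statements for the uniform measure on a box, which is the setting of [1]. Nor do we settle the question raised in [7] of whether random examples alone suffice for polynomial time.

## REFERENCES

1. Dinh, V., Rundell, A. E., and Buzzard, G. T., Effective sampling schemes for behavior discrimination in nonlinear systems, *Int. J. Uncertainty Quantification*, 4(6):535–554, 2014.
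2. Sargsyan, K., Safta, C., Debusschere, B., and Najm, H., Uncertainty quantification given discontinuous model response and a limited number of model runs, *SIAM J. Sci. Comput.*, 34(1):B44–B64, 2012.
3. Milnor, J., On the Betti numbers of real varieties, *Proc. Amer. Math. Soc.*, 15:275–280, 1964.
4. Kane, D. M., The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions, *Comput. Complexity*, 20:389–412, 2011.
5. *A general approach to polynomial-time truncated learning via low-degree moments*, arXiv:2612.08812, 2026.
6. Klivans, A., O'Donnell, R., and Servedio, R., Learning geometric concepts via Gaussian surface area, *Proc. FOCS*, 2008.
7. Diakonikolas, I., Kane, D. M., Ma, M., Ren, L., and Tran, T., Beyond multi-index models: Learning intersections of degree-2 PTFs, arXiv:2611.05114, 2026.
8. Baum, E. B., Neural net algorithms that learn in polynomial time from examples and queries, *IEEE Trans. Neural Networks*, 2(1):5–19, 1991.
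9. Kwek, S. and Pitt, L., PAC learning intersections of halfspaces with membership queries, *Algorithmica*, 22:53–75, 1998.
10. Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C., and Zarifis, N., Agnostically learning multi-index models with queries, arXiv:2312.16616.
11. Kaltofen, E. and Trager, B. M., Computing with polynomials given by black boxes for their evaluations, *J. Symbolic Comput.*, 9:301–320, 1990.
12. Hong, H., Connectivity in semi-algebraic sets, *Proc. SYNASC*, 2010.
13. Yomdin, Y. and Comte, G., *Tame Geometry with Application in Smooth Analysis*, Springer, 2004.
14. Frankl, P. and Wilson, R. M., Intersection theorems with geometric consequences, *Combinatorica*, 1:357–368, 1981.
15. Sipser, M. and Spielman, D. A., Expander codes, *IEEE Trans. Inform. Theory*, 42:1710–1722, 1996.
16. Carbery, A. and Wright, J., Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, *Math. Res. Lett.*, 8:233–248, 2001.
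17. O'Donnell, R., *Analysis of Boolean Functions*, Cambridge University Press, 2014.
18. Basu, S., Pollack, R., and Roy, M.-F., *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.
19. Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K., Learnability and the Vapnik–Chervonenkis dimension, *J. ACM*, 36:929–965, 1989.
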